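# The Cost of a Discrete Child of Continuous Parents in Conditional Gaussian Propagation

Claude

*Autonomous unpublished manuscript*

Exact propagation in conditional Gaussian (CG) networks requires that no discrete variable have a continuous parent. A common remedy is to approximate the offending network, before evidence arrives, by one on which propagation is exact. We determine the worst-case cost of this remedy. Consider $q$ independent normal variables with one child, which has $m$ states and log odds that are affine in a single quadratic function of the parents. The approximation may be any junction tree with a strong root, with any auxiliary variables and any CG potentials. For total variation error $\varepsilon$ below an absolute constant, the number of cells needed in the largest table lies, in the worst case, between $(\varepsilon/m)^{10}\{cm/(\varepsilon\sqrt{\log(1/\varepsilon)})\}^{q/2}$ and $C(m/\varepsilon)^7(10m/\varepsilon)^{q/2}$. Thus one binary child can force exponential size. The lower bound uses no complexity assumption. For $q\ge\log m$ we also give an example in which every tree with tables of at most $2^q$ cells has error tending to 1 as $m$ grows. Under an integrated loss, its propagated probabilities and means are asymptotically no better than those obtained by deleting the arrows into the child.

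KEY WORDS: CG regression; Gaussian mixture; Hausdorff–Young inequality; Hybrid network; Lower bound; Strong root.

Lauritzen (1992) showed how to propagate exact probabilities, means, and variances in a junction tree with a strong root. In that scheme $q$ continuous variables cost about $q^3$ operations per discrete cell, against $2^q$ for the coarsest discretization. Discrete children of continuous parents are excluded. For these he proposed a CG regression, to be replaced by a CG potential at initialization, and he expected the resulting error to be negligible.

Later work has taken two routes. Murphy (1999) and Lerner, Segal, and Koller (2001) fit the approximation to the evidence at hand, by variational methods and by numerical integration. Shenoy (2006) kept the approximation off line and improved it with auxiliary mixture variables. He left open how its quality depends on the number of components. We know of no earlier lower bound for this question. The NP-hardness results of Lerner and Parr (2001) concern inference in networks that are already CG, and the approximation bounds of Ma, Wu, and Yang (2024) concern location mixtures on the line.

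This article establishes the limits of the off-line route. A fictitious example will serve throughout:

> A plant is described by $q$ standardized process variables. An alarm combines them into a quadratic measure of deviation from normal operation and reports, with a little noise, one of $m$ levels. An operator sees the level and noisy readings of the variables, and wishes to estimate their true values.

For a suitable quadratic, this one alarm can remove the whole saving of $q^3$ over $2^q$. The necessary table size is roughly $(m/\varepsilon)^{q/2}$, the square root of the size of a grid with $m/\varepsilon$ points per variable, and roughly this size also suffices. Counting Gaussian components would not prove the lower bound, because a tree with small tables can encode exponentially many of them.

Section 1 states the problem. Section 2 extracts the structure imposed by a strong root and chooses the quadratic. Section 3 shows that small tables make the distribution of this quadratic smooth. Section 4 constructs approximations, and Section 5 contains the two main theorems. Section 6 treats linear log odds and complex potentials.

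## 1. CG REGRESSIONS AND THEIR REPRESENTATIONS

Throughout, $q\ge2$ and $m\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. We write $\iota=\sqrt{-1}$, $\varphi$ for the standard normal density in any dimension, and $d(P,Q)=\sup_E|P(E)-Q(E)|$.

Let $Z$ be standard normal in $\mathbb R^q$, and let $I$ take values in $\{0,\dots,m-1\}$. In a *CG regression*, $p(i\mid z)\propto\exp\ell_i(z)$ for polynomials $\ell_i$ of degree at most two. We say that the regression has a *single index* if

$$p(i\mid z)\propto\exp\{a_i+b_iT(z)\}\tag{1}$$

for one such polynomial $T$. Every binary CG regression has this form. The joint distribution of $(I,Z)$ is denoted by $P$.

A *CG potential* is a function of discrete and continuous variables that, in each discrete cell, either vanishes or is the exponential of a real polynomial of degree at most two. A *junction tree* is a tree of sets of variables, called *universes*, in which the universes containing any given variable form a subtree. Intersections of neighbors are *separators*. A root is *strong* if, for all neighbors $V,V'$ with $V$ nearer the root, either $V\cap V'$ is purely discrete or $V'\setminus V$ is purely continuous.

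**Definition 1.** A *representation* is a junction tree with a strong root and with CG potentials on its universes and separators, such that $\prod\phi_V/\prod\phi_S$ is proportional to a probability density (with $0/0=0$). Its variables are $I,Z_1,\dots,Z_q$ and finitely many auxiliary variables of either type. It *represents* the marginal distribution $Q$ of $(I,Z)$. Its *size* $N$ is the largest number of discrete cells in a universe.

Let $N(q,m,\varepsilon)$ be the least $N$ such that every model (1) has a representation of size at most $N$ with $d(P,Q)\le\varepsilon$. Neither the number of universes nor the number of continuous variables is charged. Replacing the regression by a single CG potential corresponds to $N=m$.

We use two facts repeatedly. The first is due to Carbery and Wright (2001). A nonzero polynomial $F$ of degree at most $j$ in independent standard normal variables satisfies

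$$\Pr\{|F|\le x(EF^2)^{1/2}\}\le Cjx^{1/j}.\tag{2}$$

The second is a coupling. Take independent standard Gumbel variables $e_i$, and let $J(t)$ maximize $a_i+b_it+e_i$ over $i$, breaking ties so that $J$ is left continuous. Then $J$ is a random step function with at most $m-1$ jumps, and $I=J(T(Z))$ follows (1). For any pair of real variables $(T,T')$ independent of $J$,

$$\Pr\{J(T)\ne J(T')\}\le m\sup_t\Pr\{\text{exactly one of }T,T'\text{ exceeds }t\}.\tag{3}$$

## 2. JUNCTION TREES AND BALANCED PARTITIONS

### 2.1 Splitting a Tree

**Definition 2.** A partition $B=(B_0,B_1,B_2,B_3)$ of $\{1,\dots,q\}$, with empty blocks allowed, is *balanced* if $|B_a|\le q/2$ for $a=1,2,3$. A distribution on $\mathbb R^q$ is *split* if, for some balanced partition, it has a density $\prod_{a=0}^3f_a(z_{B_a})$ with $f_0$ Gaussian.

The Gaussian block may have any size, and the other three densities are arbitrary. The next lemma combines a known consequence of strong triangulation (Lerner et al. 2001, sec. 3) with the balanced cut used in circuit lower bounds (see Martens and Medabalimi 2014).

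**Lemma 1.** If $Q$ has a representation of size $N$, then $Q$ is a mixture of at most $mN$ distributions, under each of which $I$ is constant and $Z$ is split.

*Proof.* Join two continuous variables if they share a universe, and let $K$ be a connected component of the resulting graph. If universes meeting $K$ occur on both sides of an edge of the tree, then its separator meets $K$. Hence the universes meeting $K$ form a subtree with no purely discrete separator. Let $V_K$ be its member nearest the root. Because the root is strong, all discrete variables of this subtree belong to $V_K$. Distinct components have distinct $V_K$.

Collect at $V_K$ all factors of the density that involve $K$. The density is now a product with one factor per universe $V$. This factor depends only on the discrete variables of $V$ and, if $V=V_K$, on $K$.

Give $V_K$ the weight $|K\cap\{Z_1,\dots,Z_q\}|$ and all other universes weight zero. Choose a universe $V^*$ whose removal leaves branches of weight at most $q/2$. Condition on the discrete variables of $V^*$, which gives at most $N$ cases. Every other discrete variable occurs in only one branch, and we assign each $K$ to the position of $V_K$. By the factorization, the branches are now independent. If $V^*=V_K$ for some $K$, then $K$ is Gaussian and independent of all branches; its parent variables form $B_0$. Otherwise $B_0$ is empty.

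Further conditioning on $I$ affects at most one branch. Finally, as long as there are four or more branches, merge the two lightest. Their total weight is at most $q/2$. ∎

### 2.2 Choice of the Quadratic

The quadratic $\sum z_j^2$ would be a poor example, since a chain of small discrete tables can accumulate the sum approximately. We need a form that couples the blocks of every balanced partition. For a symmetric matrix $A$, let $A^B$ be obtained by setting the diagonal blocks indexed by $B_1,B_2,B_3$ to zero.

**Lemma 2.** There is $c_0>0$ such that, for every $q\ge2$, some positive semidefinite $q\times q$ matrix $A$ satisfies

$$\operatorname{tr}A^2=\tfrac12,\qquad|\det A^B|\ge(c_0/\sqrt q)^q\quad\text{for all balanced }B.$$

*Proof.* Let $G$ be symmetric, with independent standard normal entries on and above the diagonal. For an absolute constant $\kappa$, its operator norm is at most $\kappa\sqrt q$ with probability at least $1/2$ (Vershynin 2018, sec. 4.4). Put $M=G+\kappa\sqrt q\,\mathrm{Id}$, fix $B$, and let $F=\det M^B$.

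We first bound $EF^2$ from below. Call a permutation allowed if it maps no element of $B_a$ into $B_a$, for $a=1,2,3$. If the blocks are arranged as intervals, the cyclic shift by $\lfloor q/2\rfloor$ is allowed. So is its composition with any permutation preserving the blocks. The number of allowed permutations is therefore at least

$$\prod_a|B_a|!\ge q!/4^q\ge(q/4e)^q.$$

The part of $F$ of degree $q$ is $\det G^B$. Two allowed permutations giving the same monomial have the same cycles up to orientation, and hence the same sign. Thus the coefficients of this part are integers whose absolute values sum to the number of allowed permutations. Expansion in Hermite polynomials shows that $EF^2$ is at least the sum of their squares. Hence $EF^2\ge(q/4e)^q$.

Next let $F_j$ be the conditional expectation of $F^2$ given the leading $j\times j$ submatrix of $G$. Given the preceding submatrix, $F_j$ is a nonnegative polynomial of degree at most four in the new entries, with mean $F_{j-1}$. By (2), the conditional probability that $F_j\le xF_{j-1}$ is at most $Cx^{1/4}$. The conditional mean of $(F_j/F_{j-1})^{-1/8}$ is therefore at most an absolute constant. Multiplying over $j$ gives

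$$E|F|^{-1/4}\le C^q(q/4e)^{-q/8}.$$

For $c$ small enough, Markov's inequality gives $\Pr\{|F|<(c\sqrt q)^q\}\le16^{-q}$.

There are at most $4^q$ partitions, so some $G$ satisfies the norm bound and all the determinant bounds. For this $G$, the matrix $M$ is positive semidefinite and $\operatorname{tr}M^2\le4\kappa^2q^2$. Take $A=M/(2\operatorname{tr}M^2)^{1/2}$. ∎

In Sections 3 and 5 the index is

$$T(z)=z'Az-\operatorname{tr}A\tag{4}$$

with this matrix. Under the standard normal distribution it has mean 0 and variance 1.

## 3. SMOOTHNESS OF THE INDEX

Given the alarm level, the true distribution of $T$ has sharp edges. We show that a small representation cannot produce such edges. The closest results we know concern inner products of two independent, well-spread vectors in the Gap-Hamming problem (Chakrabarti and Regev 2012; Rao and Yehudayoff 2022, who also use Fourier analysis). Here we need several blocks, a Gaussian block of any size, and the exact power of the resolution.

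### 3.1 High Frequencies

**Definition 3.** A pair $(u,v)$ of measurable functions on the line is *$\lambda$-admissible* if $0\le u\le1$, $v\ge0$, and $u\le v+\psi$ for a real function

$$\psi(t)=\int e^{\iota\tau t}\mu(d\tau),$$

where the complex measure $\mu$ has total variation at most 2 and is concentrated on $|\tau|\ge\lambda$.

Write $\hat f(\xi)=\int e^{\iota\xi'x}f(x)\,dx$. The sharp Hausdorff–Young inequality (Beckner 1975) states that on $\mathbb R^n$, for $r\ge2$ and $r'=r/(r-1)$,

$$\int|\hat f|^r\le(2\pi)^n\{(r')^{r-1}/r\}^{n/2}\Big(\int|f|^{r'}\Big)^{r-1}.$$

If $\int|f|\le1$ and $|f|\le M$, the last factor is at most $M$. Since $(r')^{r-1}\le e$, we then have

$$\int|\hat f|^r\le M\big(2\pi\sqrt{e/r}\big)^n.\tag{5}$$

The sharp constant is essential. We shall let $r$ grow with $q$, so that it cancels the factor $\sqrt q$ in Lemma 2.

### 3.2 One Split Distribution

**Lemma 3.** There is a constant $C_1$ with the following property. Let $Z$ have a split distribution with density at most $D$, let $(u,v)$ be $\lambda$-admissible, and let $0<\delta\le1/2$. Then

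$$Eu(T)\le4Ev(T)+8\delta+D\delta^{-4}\Big(\frac{C_1\sqrt{\log(1/\delta)}}{\lambda}\Big)^{q/2}.$$

*Proof.* We omit empty blocks and write $n_a=|B_a|$. A Gaussian vector is the sum of two independent, identically distributed Gaussian vectors. Hence

$$Z=W_0+\widetilde W_0+W_1+W_2+W_3$$

with independent terms, where $W_a$ is supported on the coordinates $B_a$ and $\widetilde W_0$ is a copy of $W_0$. Let $M_a$ be the essential supremum of the density of $W_a$ in these coordinates. Then $M=\prod_aM_a\le2^{q/2}D$.

Put $\xi_a=\{A(Z-W_a)\}_{B_a}$. As a function of $W_a$, the index equals $W_a'AW_a+2\xi_a'W_a$ plus a term determined by the other summands. Define, on $\mathbb R^{n_a}$,

$$F_a(\xi)=\frac12\int\big|E\exp\{\iota\tau(W_a'AW_a+2\xi'W_a)\}\big|\,|\mu|(d\tau),\qquad S_a=\{\xi:F_a(\xi)>\delta\}.$$

Given all summands except $W_a$, the conditional mean of $\psi(T)$ is at most $2F_a(\xi_a)$ in absolute value. Therefore

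$$E[u(T);\,\xi_a\notin S_a]\le Ev(T)+2\delta.$$

Since $0\le u\le1$, summing over $a$ gives

$$Eu(T)\le4Ev(T)+8\delta+\Pr\{\xi_a\in S_a\text{ for all }a\}.\tag{6}$$

Apply (5) to the density of $W_a$ multiplied by $\exp(\iota\tau w'Aw)$. Rescaling by $2\tau$ and using Jensen's inequality, we obtain

$$\operatorname{vol}(S_a)\le\delta^{-r}\int F_a^r\le\delta^{-r}M_a\big(\pi\sqrt{e/r}/\lambda\big)^{n_a}.$$

The vector with blocks $\xi_0,\dots,\xi_3$ equals

$$A^B(\widetilde W_0+W_1+W_2+W_3)$$

plus a function of $W_0$. Its density is therefore at most $M/|\det A^B|$. By Lemma 2, the probability in (6) is at most

$$2^qD^2\delta^{-4r}\Big(\frac{\pi\sqrt{eq/r}}{c_0\lambda}\Big)^q.$$

Take $r=2+q/\log(1/\delta)$. Then $\delta^{-4r}=\delta^{-8}e^{4q}$ and $q/r\le\log(1/\delta)$. A probability is at most its square root, and the lemma follows. ∎

### 3.3 A Whole Representation

The components in Lemma 1 need not have a common bound on their densities. We obtain one by a truncation that preserves the product form.

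**Proposition 1.** There is $c_1>0$ with the following property. Let $Q$ have a representation of size $N$, and suppose that $0<\delta\le1/2$, $\lambda>0$, and

$$mN\le\frac{\delta^9}{\lambda}\Big(\frac{c_1\lambda}{\sqrt{\log(1/\delta)}}\Big)^{q/2}.\tag{7}$$

Then there is a set $H$ with $\int_H\varphi\ge1-\delta$ such that, for all $\lambda$-admissible pairs $(u_i,v_i)$, $i=0,\dots,m-1$,

$$E_Q[u_I(T);\,Z\in H]\le4E_Qv_I(T)+15\delta.$$

*Proof.* Put $n=mN$. Taking $c_1\le\sqrt{\log2}$, we see from (7) that $\lambda\ge1$ and $n\le\lambda^{q/2}$. Let $H$ be the set where the $Q$-density of $Z$ is at most $\varphi/\delta$. Its complement has standard normal measure at most $\delta$.

In the mixture of Lemma 1, discard the components of weight less than $\delta/n$. Their total mass is at most $\delta$. Consider a remaining component, with weight $w$ and density $\prod f_a$. Put $g_a=f_a/\varphi\ge f_a$ and $D_0=\sup f_0$, interpreting these as 1 for empty blocks. Call $z\in H$ *regular* if

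$$g_a(z_{B_a})\ge\delta\quad(a=0,1,2,3),\qquad f_0(z_{B_0})\ge2^{-q}\delta^2D_0.$$

Under the component, each of these five conditions fails with probability at most $\delta$. For the last one, use Markov's inequality and $E(D_0/f_0)^{1/2}=2^{|B_0|/2}$.

On $H$ we have $w\prod g_a\le1/\delta$. At a regular point, therefore, every $g_a$ lies in $[\delta,n\delta^{-5}]$. Partition $\mathbb R^q$ into the boxes

$$\{z:2^{j_a}\le g_a(z_{B_a})<2^{j_a+1},\ a=1,2,3\},\qquad j_1,j_2,j_3\in\mathbb Z,$$

ignoring a set of probability zero. At most $\{2+\log_2(n\delta^{-6})\}^3\le Cq^3\lambda/\delta$ boxes contain a regular point. On a box containing the regular point $z$, the weighted density is at most

$$wD_0\prod_{a=1}^32g_a(z_{B_a})\le8\cdot2^q\delta^{-2}\,w\prod_{a=0}^3g_a(z_{B_a})\le8\cdot2^q\delta^{-3}.$$

The component conditioned on a box is again split, because the box does not restrict the Gaussian block. Apply Lemma 3 to each box of positive mass that contains a regular point, multiply by its weighted mass, and sum over boxes and components. This gives

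$$E_Q[u_I(T);\,Z\in H]\le4E_Qv_I(T)+14\delta+Cq^32^qn\lambda\delta^{-8}\Big(\frac{C_1\sqrt{\log(1/\delta)}}{\lambda}\Big)^{q/2}.$$

By (7) the last term is at most $Cq^32^q(c_1C_1)^{q/2}\delta$. For $c_1$ small enough this is at most $\delta$ for all $q\ge2$. ∎

## 4. CONSTRUCTION OF REPRESENTATIONS

In this section $T$ is any polynomial of degree at most two. The idea is to locate $Z$ to within about $\sqrt{\varepsilon/m}$ per coordinate. At this scale the index may be linearized in all but three coordinates, and a four-dimensional problem remains. We begin with a version of the soft covering argument of Wyner (1975).

**Lemma 4.** Let $U,G,Z^\circ$ be independent standard normal vectors, the first two of dimension $n$ and the last possibly absent. Put $X=\rho U+\sigma G$, where $\rho^2+\sigma^2=1$ and $\sigma>0$. Let $I$ be any variable with $m$ states on the same probability space. Then the law of $(I,Z^\circ,X)$ is within $\varepsilon$ of an average of $L=\lceil m\varepsilon^{-2}(2/\sigma^2)^{n/2}\rceil$ of its conditional laws given $U$.

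*Proof.* The conditional density given $U=u$ is $\varphi(z^\circ)f_u(x)p(i\mid u,z^\circ,x)$, where $f_u$ is the density of $\mathcal N(\rho u,\sigma^2\mathrm{Id})$. Average over $L$ independent copies of $U$. Bound the mean absolute error at each point by the standard deviation, and use the Cauchy–Schwarz inequality in $i$. The expected distance is then at most

$$\frac12\sqrt{\frac mL}\int\{Ef_U(x)^2\}^{1/2}dx=\frac12\sqrt{\frac mL}\Big(\frac{2\rho^2+\sigma^2}{\sigma^2}\Big)^{n/4}\le\varepsilon.\qquad∎$$

**Proposition 2.** For $0<\varepsilon\le1/2$, we have $N(q,m,\varepsilon)\le C(m/\varepsilon)^7(10m/\varepsilon)^{q/2}$.

*Proof.* Call a law *simple* if $Z$ is nonsingular Gaussian and independent of $I$. A mixture of $L$ simple laws has a representation of size $mL$, with one universe and one auxiliary variable.

*Step 1: $q\le4$.* We use the rotation argument of Kane (2011). Put $n=\lceil8m/\varepsilon\rceil$, $Z(\theta)=U\cos\theta+G\sin\theta$, and $Z=Z(2\pi/n)$. The function $T(Z(\theta))$ is a trigonometric polynomial of degree at most two. For any $t$, the indicator that it exceeds $t$ thus changes at most four times around the circle. The $n$ pairs of consecutive points $Z(2\pi j/n)$ have the same distribution, so (3) gives

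$$\Pr\{J(T(Z))\ne J(T(U))\}\le4m/n\le\varepsilon/2.$$

Given $U$, the law of $(J(T(U)),Z)$ is simple. Apply Lemma 4 with accuracy $\varepsilon/2$ and $\sigma=\sin(2\pi/n)\ge c\varepsilon/m$. It follows that $P$ is within $\varepsilon$ of a mixture of at most $Cm^5\varepsilon^{-6}$ simple laws.

*Step 2: $q\ge5$.* Rotations preserve simple laws. We may therefore assume that the quadratic part of $T$ is $\sum\alpha_jz_j^2$, with $|\alpha_1|\ge\dots\ge|\alpha_q|$. Write $Z=(Z^\circ,\rho U+\sigma G)$, where $Z^\circ$ consists of the first three coordinates and $\sigma^2=1-\rho^2=\varepsilon/(5m)$. Put

$$R=\sum_{j\ge4}\alpha_j(G_j^2-1),\qquad T'=T(Z)-\sigma^2R,\qquad b^2=\sum_{j\ge4}\alpha_j^2.$$

If $b=0$, then $T'=T(Z)$. Suppose that $b>0$. In each residue class of $j$ modulo 4, the sum of the $\alpha_j^2$ is at least $b^2/4$. Given $G$, the characteristic function of $T(Z)$ therefore has modulus at most

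$$\prod_{j=1}^q(1+4\tau^2\rho^4\alpha_j^2)^{-1/4}\le(1+\tau^2\rho^4b^2)^{-1}.$$

By Fourier inversion, its conditional density is at most $1/(2\rho^2b)\le1/b$. Since $E|R|\le\sqrt2\,b$, inequality (3) gives

$$\Pr\{J(T(Z))\ne J(T')\}\le\sqrt2\,m\sigma^2\le\varepsilon/3.$$

By Lemma 4, the law of $(J(T'),Z)$ is within $\varepsilon/3$ of an average of at most $Cm\varepsilon^{-2}(10m/\varepsilon)^{(q-3)/2}$ conditional laws given $U$.

Given $U$, the variable $T'$ is a quadratic in $Z^\circ$ plus a linear function of $G$. It thus involves only four independent standard normal variables. The remaining directions of $G$ are independent of these, and $Z$ is an invertible affine function of $(Z^\circ,G)$. Step 1 approximates each conditional law within $\varepsilon/3$. The resulting size is at most $Cm^7\varepsilon^{-8}(10m/\varepsilon)^{(q-3)/2}$, which implies the stated bound. ∎

## 5. SIZE AND ACCURACY

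### 5.1 Specification of the Example

Return to the index (4). Given thresholds $t_1<\dots<t_{m-1}$, the noiseless alarm reports the number of thresholds below $T(Z)$. Denote the resulting law of $(I,Z)$ by $P_0$. The noisy alarm is the single-index regression

$$p(i\mid z)\propto\exp\Big\{\beta\sum_{j=1}^i(T(z)-t_j)\Big\}.\tag{8}$$

If $T$ is at distance at least $x$ from all thresholds, the two alarms disagree with probability at most $me^{-\beta x}$. By (2),

$$d(P,P_0)\le me^{-\beta x}+Cm\sqrt x.$$

Any prescribed closeness is therefore reached with a value of $\beta$ that depends neither on $q$ nor on the thresholds.

Admissible pairs are built as follows. Fix a real even Schwartz function $k$ with $0\le\hat k\le1$ and $\hat k=1$ on $[-1,1]$, and put $k_\lambda(t)=\lambda k(\lambda t)$. If a real function $f$ is the Fourier transform of a measure of total variation at most 2, then $\psi=f-f*k_\lambda$ has the form required in Definition 3. We apply this to combinations of the triangle $\Lambda(t)=\max(1-|t|,0)$, which is the Fourier transform of a probability measure.

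### 5.2 The Size Needed for a Given Accuracy

**Theorem 1.** There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $q\ge2$, $m\ge2$, and $0<\varepsilon\le\varepsilon_0$,

$$\Big(\frac\varepsilon m\Big)^{10}\Big(\frac{cm}{\varepsilon\sqrt{\log(1/\varepsilon)}}\Big)^{q/2}\le N(q,m,\varepsilon)\le C\Big(\frac m\varepsilon\Big)^7\Big(\frac{10m}\varepsilon\Big)^{q/2}.$$

The lower bound holds for a model of the form (8), with $\beta$ depending only on $m$ and $\varepsilon$.

*Proof.* The upper bound is Proposition 2. For the lower bound put

$$h=\frac6{m-1},\qquad C_2=26+8\|k\|_1,\qquad\omega=4C_2\varepsilon h,\qquad\lambda=\frac1{32\,\omega\,\|dk/dt\|_1}.$$

With $\varepsilon_0=1/(48C_2)$ we have $2\omega\le\min(h,1)$. Also, $\lambda$ lies between two constant multiples of $m/\varepsilon$. Take $t_j=-3+(j-1)h+\theta$, where $\theta\in[0,h]$ will be chosen below.

Let $u_0=v_0=0$. For $i\ge1$ define

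$$u_i(t)=\Lambda\Big(\frac{t-t_i}\omega-1\Big),\qquad u_i^-(t)=u_i(t+2\omega),\qquad v_i=u_i^-+|(u_i-u_i^-)*k_\lambda|.$$

Thus $u_i$ is a narrow triangle just above $t_i$, and $u_i^-$ is its mirror image just below. Taking $f=u_i-u_i^-$ shows that $(u_i,v_i)$ is $\lambda$-admissible. Moreover, $v_i\le1+\|k\|_1$, and

$$\|(u_i-u_i^-)*k_\lambda\|_1\le\|u_i\|_1\cdot2\omega\lambda\,\|dk/dt\|_1=\omega/16.$$

Under $P_0$ we have $u_I(T)=\sum_ju_j(T)$, and $u_I^-(T)=0$ when $I\ge1$. As $\theta$ runs through $[0,h]$, the thresholds together sweep $[-3,3]$ once. Hence

$$\frac1h\int_0^hE_{P_0}u_I(T)\,d\theta\ge\frac\omega h\Pr\{|T|\le2\}\ge\frac{3\omega}{4h},\qquad\frac1h\int_0^hE_{P_0}v_I(T)\,d\theta\le\frac\omega{16h}.$$

We can therefore fix $\theta$ so that

$$E_{P_0}u_I(T)-4E_{P_0}v_I(T)\ge\frac\omega{2h}=2C_2\varepsilon.\tag{9}$$

Choose $\beta$ so that $d(P,P_0)\le\varepsilon$. Let $Q$ have a representation of size $N$ with $d(P,Q)\le\varepsilon$, so that $d(P_0,Q)\le2\varepsilon$. If (7) held with $\delta=\varepsilon$, Proposition 1 would give

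$$E_{P_0}u_I(T)\le E_Q[u_I(T);\,Z\in H]+3\varepsilon\le4E_Qv_I(T)+18\varepsilon\le4E_{P_0}v_I(T)+C_2\varepsilon.$$

This contradicts (9). Hence (7) fails, and substituting the value of $\lambda$ gives the lower bound. ∎

For fixed $\varepsilon\le\varepsilon_0$ and $q\ge\log m$, the theorem determines $N(q,m,\varepsilon)^{2/q}$ within a constant factor: it is of order $m$. For a binary child and a sufficiently small fixed $\varepsilon$, it gives $N(q,2,\varepsilon)\ge2^{q+1}$ for all large $q$.

### 5.3 Propagated Probabilities and Means

Theorem 1 concerns small errors in the joint distribution. We now show that the error can be nearly maximal, and that it reaches the quantities that are actually propagated.

Let the operator's readings be $Y_s=\sqrt s\,Z+G$, where $G$ is an independent standard normal vector and $s$ is the precision. The readings can be added to any representation as purely continuous leaves, each containing one $Z_j$ and its reading. This preserves both the strong root and the size. Propagation of the evidence $(I,Y_s)$ then returns the vector $E_Q(Z\mid I,Y_s)$. We measure its error on evidence drawn from the true model, through the loss

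$$\mathcal E(Q)=\mathrm{KL}(P_I\,\|\,Q_I)+\frac12\int_0^{m^2}E_P\big\|E_P(Z\mid I,Y_s)-E_Q(Z\mid I,Y_s)\big\|^2ds.$$

Here KL is the Kullback–Leibler divergence, and $P_I,Q_I$ are the marginals of $I$. The loss is infinite if $Q$ excludes a state of $I$.

Verdú (2010) showed that, for two distributions of $Z$ with finite second moments, the divergence between the corresponding laws of $Y_S$ equals half the integral over $0\le s\le S$ of the excess mean squared error caused by using the second distribution in place of the first. Applied given $I$, this yields

$$\mathcal E(Q)=\mathrm{KL}(P'\,\|\,Q'),\tag{10}$$

where $P'$ and $Q'$ are the laws of $(I,Z')$ and $Z'=Y_{m^2}/\sqrt{1+m^2}$.

As a benchmark, delete the arrows into $I$ and keep its marginal. This gives a representation of size $m$. By (10) its loss is the mutual information of $I$ and $Z'$, which is at most $\log m$.

**Theorem 2.** For $m\ge3$ and $q\ge\max(2,\log m)$, there is a model (8) such that every $Q$ with a representation of size $N$ satisfies

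$$d(P,Q)\ge1-C\,\frac{(\log m)^{3/2}N^{2/q}}m$$

and

$$\mathcal E(Q)\ge\log m-\frac2q\log N-\frac32\log\log m-C.$$

*Proof.* Put $R=4\log m$, $h=2R/(m-1)$, and $t_j=-R+(j-1)h$ for $0\le j\le m-1$. Use $t_1,\dots,t_{m-1}$ as thresholds, and choose $\beta$ so that $d(P,P_0)\le1/m$.

For $|y|\le1/4$ we have $-y-\frac12\log(1-2y)\le2y^2$. Diagonalizing $A$ therefore gives $Ee^{\pm T/4}\le e^{1/16}$, so that $\Pr\{|T|\ge R\}\le3/m$. Consequently

$$P\{|T(Z)-t_I|\le h\}\ge1-4/m.\tag{11}$$

Set

$$\eta=(\log m)^{3/2}N^{2/q}/m,\qquad\delta=1/m,\qquad\lambda=e^{22}c_1^{-1}\sqrt{\log m}\,N^{2/q}.$$

Let $u_i$ be the indicator of $|t-t_i|\le2h$. It is bounded by $f_i(t)=2\Lambda\{(t-t_i)/(4h)\}$, and $|f_i*k_\lambda|\le8h\lambda\|k\|_\infty$. Thus $u_i$ and the constant function $8h\lambda\|k\|_\infty$ form a $\lambda$-admissible pair.

If $\lambda\le m$, the right side of (7) is at least $m^{-10}e^{11q}N\ge mN$. Proposition 1 then provides a set $H$ of normal measure at least $1-1/m$ with

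$$Q\{|T(Z)-t_I|\le2h,\ Z\in H\}\le C_3\eta,\tag{12}$$

for an absolute constant $C_3\ge1$. If $\lambda>m$, then $\eta\ge c$, and (12) holds with $H=\mathbb R^q$ once $C_3$ is large enough. By (11), the event in (12) has $P$-probability at least $1-5/m$. Since $1/m\le\eta$, the first assertion follows.

The law $Q'$ also has a representation of size $N$, in which $Z$ is auxiliary. Hence (12) holds for $Q'$, with some set $H'$. Call the corresponding event $E'$. Under $P$, the vector $Z'$ is standard normal and

$$E\{T(Z')-T(Z)\}^2=2/(1+m^2).$$

Chebyshev's inequality and (11) give

$$P'(E')\ge1-\frac5m-\frac2{m^2h^2}\ge1-\frac C{\log m}.$$

If $C_3\eta\ge1$, the second assertion is trivial. Otherwise $0<\log\{1/(C_3\eta)\}\le\log m$, and (10) with the data processing inequality gives

$$\mathcal E(Q)\ge P'(E')\log\frac1{Q'(E')}-\log2\ge\log\frac1\eta-C.\qquad∎$$

Suppose that $N\le2^q$ and let $m$ grow, with $q\ge\log m$. Then $d(P,Q)\to1$ and $\mathcal E(Q)\ge\{1-o(1)\}\log m$. To first order, no such tree improves on deleting the arrows.

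If in addition the marginal of $I$ is correct, we can compare the loss with $\int_0^{m^2}(1+s)^{-1}ds=\log(1+m^2)$. It follows that at some precision $s\le m^2$ the propagated mean vector has mean squared error at least $\{1-o(1)\}/(1+s)$. The error vector thus has a root mean square length of about one standard deviation of a coordinate given the readings alone, or more. This error may be spread over many coordinates.

## 6. FURTHER TOPICS

Much of the later literature uses log odds that are linear in the parents. Even then, size polynomial in $m$ and $q$ is not always possible.

**Corollary 1.** There is an absolute $\varepsilon_1>0$ with the following property. For all large $q$, some CG regression with affine $\ell_i$ and $m\le e^{C\sqrt q}$ states needs size at least $2^q\ge m^{c\log m}$ to be represented within $\varepsilon_1$.

*Proof.* By Theorem 1 there are absolute constants $\varepsilon$ and $\beta$ such that, for large $q$, a binary child with odds $\exp\{\beta(T-t_1)\}$ needs size at least $2^{q+1}$ at accuracy $\varepsilon$.

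Draw $b_1,\dots,b_L$ independently from $\mathcal N(0,2\beta A)$. Let $I$ have states $0,\dots,L$, the odds of state $j$ against state 0 being

$$L^{-1}\exp\{b_j'z-\beta(\operatorname{tr}A+t_1)\}.$$

The odds of $I\ne0$ are then $S(z)\exp\{\beta(T(z)-t_1)\}$, where $S(z)$ has mean 1 and variance at most $L^{-1}\exp(2\beta z'Az)$. Multiplying odds by $S$ changes the probability by at most $|S-1|$. Outside a set of normal measure $\varepsilon/4$, we have $z'Az\le\sqrt q+2\varepsilon^{-1/2}$. Hence, for some $L<e^{C\sqrt q}-1$ and some choice of the $b_j$, the law of $(1\{I\ne0\},Z)$ is within $\varepsilon/2$ of the binary model.

Given a representation for $(I,Z)$, add the variable $1\{I\ne0\}$ to every universe containing $I$. This preserves the strong root and at most doubles the size. The result follows with $\varepsilon_1=\varepsilon/2$. ∎

The lower bounds rely on the potentials being real and nonnegative. If complex characteristics are admitted, the dependence on $q$ disappears for single-index models. The argument is the classical use of characteristic functions for quadratic forms (Imhof 1961). Loconte et al. (2024) found related gains from subtraction in probabilistic circuits.

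**Proposition 3.** For $0<\varepsilon\le1/2$, every model (1) is within $\varepsilon$ of a probability distribution whose density is a sum of at most $Cm^2\varepsilon^{-4}$ terms $\gamma_j(i)\exp\{\iota\tau_jT(z)\}\varphi(z)$, with $\gamma_j(i)$ complex and $\tau_j$ real.

*Proof.* The case of constant $T$ is trivial, so we may standardize $T$. Put $R=(3/\varepsilon)^{1/2}$. Regard $p(i\mid\cdot)$ as a function of the index, and extend it periodically from $[-2R,2R)$. Its Fejér mean of degree $L$ is again a conditional distribution and has $2L+1$ terms of the required form.

Taking this mean amounts to adding to $T$ an independent variable $\zeta$ with $\Pr\{|\zeta|>x\}\le CR/(Lx)$. For $x\le R$, the coupling of Section 1 and inequality (2) bound the error by

$$\Pr\{|T|\ge R\}+CR/(Lx)+Cm\sqrt x.$$

Take $x=c(\varepsilon/m)^2$ and $L=\lceil Cm^2\varepsilon^{-4}\rceil$. ∎

Our lower bounds therefore concern CG approximations fixed before the evidence is known. They do not apply to methods that refit for each body of evidence, such as that of Lerner et al. (2001). They are also worst-case statements with unoptimized constants, and they are compatible with good approximations for a child with few parents.

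Three questions remain open: whether the factor $\sqrt{\log(1/\varepsilon)}$ in Theorem 1 can be removed, whether the upper bound extends to regressions with several indices, and what the true order is for linear log odds.
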